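# Compressive Sensing With Side Information Through a Binary Coded Aperture: What Is a Mask Bit Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract—** A designed side information kernel can reconstruct a signal from fewer measurements than a random kernel, but a coded aperture camera only offers kernels generated by shifting a binary mask. This paper determines how much of the design gain such kernels retain. We model the side information as a latent vector embedded by an i.i.d. Gaussian matrix, and let the number $N$ of spectral bands grow while ranks, patch size and number of snapshots stay fixed. For any source with finite signal energy, we show that the $2^\beta$ masks with $\beta$ bits reach as low an error floor as any codebook of real kernels that is fixed in advance and smaller by a constant factor. For Gaussian sources, throughout the region where designed kernels succeed and random kernels fail, the floor of the best mask has exact order $2^{-2\beta/(dk)}$ in probability. Here $d$ is the number of signal dimensions that the side information must supply, and $k$ is the number of measurements saved by design. For mixtures of $K$ Gaussians with common ranks in this region and independent embeddings, the floor is $2^{-\beta/\Lambda}$ up to factors polynomial in $N$. If the classes have independent Gaussian side information means, then $\Lambda=Kdk/2$. If they have zero means and pairwise trivially intersecting signal subspaces, then $\Lambda=Kdk/2+(K-1)(k+1)$, provided that the side information measurements number at least two and fewer than the signal measurements. Finally, for Gaussian sources, rounding the minimum-norm designed kernel to the nearest mask leaves a floor of at least $N^{-C}$, whereas a polynomial-time procedure reaches $\exp(-c\log^2N)$.

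**Index Terms—** Compressive sensing with side information, coded apertures, projection kernel design, Gaussian mixture models (GMM), error floor, vector balancing.

## I. INTRODUCTION

Low-rank Gaussian and Gaussian mixture models (GMM) allow one to count the linear measurements needed to reconstruct a signal. The count is the point at which the minimum mean squared error (MMSE) starts to vanish with the noise. It has been studied for a single signal [3], and for a signal accompanied by randomly measured side information [2].

Chen, Renna and Rodrigues [1] showed that the count drops when the side information kernel is designed. Their kernel comes from a generalized singular value decomposition (GSVD). It cancels the innovation of the side information, that is, the part that is not determined by the signal of interest. Real-valued designs that suppress interference at finite noise have also been studied [4].

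Exact cancellation needs real-valued entries. In the application of [1], however, the side information is captured by a coded aperture snapshot spectral imager (CASSI) [5], whose kernel consists of shifted copies of a binary mask. The authors use the mask whose kernel is nearest to the GSVD kernel, and they observe gains of about 2 dB. Their theorems do not cover this step. In fact, a finite family of kernels almost surely contains no member that achieves the required cancellation for a randomly oriented innovation. This leads to the question:

*How close to perfect reconstruction can the best binary mask come, when it is given only as many measurements as an unconstrained design needs?*

We answer this question for randomly embedded side information of fixed rank, as the number of bands grows. Our contributions are:

- A bound on the error floor of any codebook of kernels, and a proof that the masks attain it up to a constant factor in codebook size. This result allows an arbitrary law of the signal and the latent vector.
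- The exact order of the best floor for Gaussian sources, and its exact exponent for two families of GMM sources. For the zero-mean family, the exponent separates the cost of cancelling the innovations from the cost of identifying the class.
- For Gaussian sources, a proof that nearest-mask rounding of the minimum-norm GSVD kernel is exponentially suboptimal, and a polynomial-time design whose floor decays faster than every power of $N$.

Earlier analyses of coded apertures address other objectives, such as spectral selectivity [6] or the linear MMSE of stationary scenes at finite exposure [7]. The closest mathematical results concern random number partitioning and subset sums [8], [9], and vector balancing [10], [11]. They show that sums of random vectors with binary coefficients enter exponentially small balls. That such sums behave locally like independent samples is also known for number partitioning [12].

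We use the second moment method, as in that literature. The difficulty here is that a decoder may combine the rows of a kernel in any way. The target is therefore a thin, curved set of matrices, and two masks may share some rows but not others. We prove a hitting theorem for *every* bounded rotation-invariant target. Its main ingredient is a bound on sections of such sets, whose first step is in the spirit of the Busemann–Straus inequality [14]. Comparing a codebook with a volume on the Grassmann manifold is an idea from limited-feedback communication [13].

### A. Organization

Section II sets up the model. Section III states the bounds on the error floor. Section IV compares rules for choosing a mask, and Section V concludes. All proofs are in the Appendices.

### B. Notation

We write $|\mathcal S|$ for the volume of a set, $P_{\mathcal K}$ for the orthogonal projection onto a subspace, and $\mathbf 1$ for the all-ones vector. The Frobenius norm is $\|\cdot\|_F$, and $\sigma_j(\cdot)$ is the $j$-th largest singular value. A set of matrices is *invariant* if it is preserved by left multiplication by orthogonal matrices. The letters $c$ and $C$ denote positive constants that do not depend on $N$ and may change from line to line.

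## II. SYSTEM MODEL

As in [1], a decoder estimates $x_1\in\mathbb R^{n_1}$ from

$$y_1=\Phi_1x_1+w_1,\qquad y_2=\Phi_2x_2+w_2. \tag{1}$$

The kernels have $m_1$ and $m_2$ rows, and the independent white Gaussian noises have variances $\sigma_1^2$ and $\sigma_2^2$. The decoder knows the kernels and the source law. We study the *error floor*

$$\mathcal E(\Phi_2)=\lim_{\sigma_1^2,\sigma_2^2\to0}\mathrm{MMSE}(\sigma_1^2,\sigma_2^2,\Phi_1,\Phi_2). \tag{2}$$

The floor equals the noiseless MMSE. Indeed, noise cannot reduce the error, and the noiseless conditional mean can be approximated in $L^2$ by bounded continuous functions.

The side information is a patch with $h$ lines of $w$ pixels and $N$ bands, observed in $q\le N$ snapshots. A mask $b$ has one binary *string* of length $N+w-1$ for each snapshot and each line. The measurement at snapshot $\nu$ and pixel $p=(p_1,p_2)$ is

$$(\Phi_bx_2)(\nu,p)=\sum_{\lambda=1}^N b(\nu,p_1,p_2+\lambda-1)\,x_2(p,\lambda). \tag{3}$$

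This is the architecture of [1, Sec. V], with one-pixel shifts. We call the $N$ bits appearing in (3) a *window*. The dimensions and the number of mask bits are

$$m:=m_2=qhw,\qquad n_2=hwN,\qquad \beta=qh(N+w-1).$$

The choice $h=w=1$ gives all binary $q\times N$ kernels. The kernel $\Phi_b/\sqrt N$ satisfies the energy constraint $\operatorname{tr}(\Phi_2\Phi_2^T)\le m_2$ of [1], and scaling does not affect the floor.

We assume that

$$x_2=Wz, \tag{4}$$

where $z\in\mathbb R^R$ is a latent vector, $\mathbb E\|x_1\|^2<\infty$, and $m\le R$. The matrix $W\in\mathbb R^{n_2\times R}$ is drawn once, with i.i.d. $\mathcal N(0,1)$ entries, and is then part of the known source law. Its image is uniformly distributed on the Grassmann manifold. All probabilities in our statements refer to $W$. The mask may depend on $W$, on $\Phi_1$, and on the law of $(x_1,z)$. Our object of study is

$$\mathcal E^\star=\min_b\mathcal E(\Phi_b)$$

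as $N\to\infty$, with $h,w,q,R$ fixed.

## III. BOUNDS ON THE ERROR FLOOR OF THE BEST MASK

### A. Arbitrary Sources

For $X\in\mathbb R^{m\times R}$, let $f(X)$ be the MMSE of $x_1$ given $(\Phi_1x_1,Xz)$. Then $\mathcal E(\Phi_2)=f(\Phi_2W)$. Define

$$F(t)=\mathbb P\{f(G)\le t\},$$

where $G\in\mathbb R^{m\times R}$ has i.i.d. $\mathcal N(0,1)$ entries. Thus $F$ is the distribution function of the floor of one random kernel.

**Theorem 1:** Consider the model (1)–(4).

1. Take any family of at most $2^\beta$ real $m\times n_2$ kernels that does not depend on $W$. The probability that some member has floor at most $t$ is at most $2^\beta F(t)$.
2. For every $\delta>0$ there are $C$ and $N_0$, depending only on $\delta,h,w,q,R$, such that for $N\ge N_0$,
$$2^\beta F(t)\ge C\quad\Longrightarrow\quad\mathbb P\{\mathcal E^\star\le t\}\ge1-\delta .$$

*Proof:* See Appendix A. ∎

The best of $2^\beta$ independent copies of $f(G)$ has the same threshold, $F(t)\asymp 2^{-\beta}$. Hence the binary alphabet, the block structure and the shifts affect this threshold only through the number of bits. The second part of Theorem 1 follows from a statement that does not involve estimation.

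**Theorem 2:** Let $X_b=2\Phi_bW/\sqrt N$. For every $\delta,\rho>0$ there are $C$ and $N_0$, depending only on $\delta,\rho,h,w,q,R$, with the following property. If $N\ge N_0$ and $\mathcal S\subset\{X:\|X\|_F\le\rho\}$ is an invariant Borel set with $2^\beta|\mathcal S|\ge C$, then

$$\mathbb P\{X_b\in\mathcal S\text{ for some mask }b\}\ge1-\delta .$$

*Proof:* See Appendix A. ∎

Invariance cannot be dropped. Take $h=w=1$ and $m\ge2$, and let $\mathcal S$ confine the first row to a ball of volume $v$ away from the origin. The first row takes only $2^N$ values, so hitting $\mathcal S$ requires $v$ of order at least $2^{-N}$. This is much larger than $2^{-\beta}=2^{-mN}$.

### B. Gaussian Sources

Let $(x_1,z)$ be jointly Gaussian with zero mean, and let the covariance of $z$ be nonsingular. Write $r_x$, $r_{x_1}$ and $r_{x_2}=R$ for the ranks of the covariances of $(x_1,z)$, $x_1$ and $z$. By [1, Th. 1] and [2, Th. 3], a designed kernel has zero floor while a random kernel does not exactly when

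$$r_x-r_{x_2}\le m_1<r_{x_1}\le m_1+m_2<r_x. \tag{5}$$

In this region we put

$$d=r_{x_1}-m_1,\qquad k=r_x-m_1-m_2. \tag{6}$$

The side information must supply $d$ dimensions of the signal. A random kernel would need $k$ more rows to do so.

**Theorem 3:** Consider a Gaussian source satisfying (5). For almost every $\Phi_1$ and every $\delta>0$ there is $C$ such that, for all large $N$, the following hold with probability at least $1-\delta$.

1. Every mask satisfies $\mathcal E(\Phi_b)\ge C^{-1}2^{-2\beta/(dk)}$.
2. Some mask satisfies, simultaneously at all noise levels,
$$\mathrm{MMSE}\big(\sigma_1^2,\sigma_2^2,\Phi_1,\Phi_b/\sqrt N\big)\le C\big(2^{-2\beta/(dk)}+\sigma_1^2+\sigma_2^2\big).$$

In particular, $\mathcal E^\star$ has exact order $2^{-2\beta/(dk)}$ in probability.

*Proof:* See Appendix B. ∎

The whole measurement saving of [1] therefore survives on binary hardware, at the price of an exponentially small floor. Each mask bit is worth $6.02/(dk)$ dB. The product $dk$ is the codimension of the set of row spaces that give perfect reconstruction.

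The decoder's freedom to combine rows matters. Cancelling the innovation in $d$ prescribed rows would impose $d(r_x-r_{x_1})$ conditions, and $r_x-r_{x_1}=k+m-d$. The best mask needs only $dk$ conditions.

### C. GMM Sources

Now let there be $K\ge2$ classes with probabilities $\pi_i>0$. In class $i$,

$$x_2=W_iz_i+\mu_i. \tag{7}$$

Here $(x_1,z_i)$ is jointly Gaussian, $z_i$ has zero mean and nonsingular covariance, and the $W_i$ are independent standard Gaussian matrices. All classes have the same ranks $r_x,r_{x_1},r_{x_2}$. We consider two cases.

- **Random means:** the $\mu_i$ are standard Gaussian vectors, independent of each other and of the $W_i$. The class means of $x_1$ are arbitrary.
- **Zero means:** all $\mu_i$ and all class means of $x_1$ vanish. The images of the class covariances of $x_1$ intersect pairwise in $\{0\}$, and $2\le m_2<m_1$.

The intersection condition holds for generic signal subspaces when $2r_{x_1}\le n_1$. Both cases are instances of (4). The matrix $W$ concatenates the $W_i$, together with the $\mu_i$ in the first case, and $z$ vanishes outside the block of the active class.

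**Theorem 4:** Consider a GMM source of either type, with ranks satisfying (5), and set

$$\Lambda=\begin{cases}Kdk/2,&\text{random means},\\[2pt] Kdk/2+(K-1)(k+1),&\text{zero means}.\end{cases}$$

For almost every $\Phi_1$ there is $C$ such that, with probability tending to one,

$$N^{-C}2^{-\beta/\Lambda}\le\mathcal E^\star\le N^{C}2^{-\beta/\Lambda}.$$

*Proof:* See Appendix B. ∎

The term $Kdk/2$ pays for cancelling $K$ innovations. Random means reveal the class at no cost in the exponent.

Without means, all classes produce full-rank observations under a typical kernel and cannot be told apart reliably. The mask must then make the observations of all classes but one nearly singular. Each such class adds $k+1$ to $\Lambda$. The converse shows that no other way of separating the classes improves the exponent.

## IV. CASE STUDY: CHOOSING A CASSI MASK

### A. Design Rules

The results above assert that good masks exist. We now examine two rules that can be computed, both for Gaussian sources.

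The GSVD design [1, eq. (14)] prescribes the product $\Theta=\Phi_2W$, which depends only on the law of $(x_1,z)$ and a choice of basis. It leaves $\Phi_2$ free on the orthogonal complement of the image of $W$. We take the minimum-norm representative $\Theta W^\dagger$, allow any deterministic rescaling, and round as in [1, eq. (48)].

**Proposition 5:** Consider the setting of Theorem 3. Fix any $\Theta\in\mathbb R^{m\times R}$ and any deterministic scales $\kappa_N>0$, and let $b$ minimize $\|\Phi_b-\kappa_N\Theta W^\dagger\|_F$. There is $C$ such that $\mathcal E(\Phi_b)\ge N^{-C}$ with probability tending to one.

*Proof:* See Appendix C. ∎

A better rule cancels the innovation by repeatedly pairing nearly opposite vectors. It adapts the differencing method of Karmarkar and Karp [15], and its vector version [11], to shifted binary windows.

**Proposition 6:** In the setting of Theorem 3, a mask with $\mathcal E(\Phi_b)\le\exp(-c\log^2N)$ can be computed with polynomially many arithmetic operations and comparisons, with success probability tending to one.

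*Proof:* See Appendix C. ∎

We do not know an efficient way to reach the floor in Theorem 3. For the related problem of number partitioning, there is evidence that efficient algorithms stay far from the optimum [16], [17].

### B. Exponents for the Pan-Sharpening Geometry

One snapshot in [1] has $h=w=4$ and $N=33$, so that $m_2=16$ and $\beta=144$. Suppose that $d=4$ and $k=3$.

For one Gaussian class, the factor $2^{-2\beta/(dk)}$ is about $-72$ dB. For twenty zero-mean classes we have $\Lambda=196$, and $2^{-\beta/\Lambda}$ is only about $-2.2$ dB. An unstructured binary kernel of the same size would have $8448$ bits.

These figures evaluate the exponents only. We have not estimated the constants or $N_0$, and we make no prediction for real images.

## V. CONCLUSION

For randomly embedded side information of fixed rank and many bands, a binary coded aperture is an order-optimal codebook of side information kernels. Its best error floor is determined by the number of mask bits and the volume of the set of good kernels. Computing this volume gave the exact order of the floor for Gaussian sources and the exact exponent for two families of mixtures. Ranks that grow with $N$, spectrally smooth embeddings, and the best floor attainable in polynomial time remain open.

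## APPENDIX A

### A. Sections of Invariant Sets

Let $L\subset\mathbb R^m$ be a subspace of codimension $j$. An *$L$-section* of a subset of $\mathbb R^{m\times R}$ is its intersection with an affine space

$$\{X_0+Y:\text{ all columns of }Y\text{ lie in }L\}.$$

We measure it by $(m-j)R$-dimensional volume, a point having volume one.

**Lemma 7:** Let $\mathcal L$ be a finite family of subspaces of $\mathbb R^m$. There is $M=M(\mathcal L,m,R)$ with the following property. Every invariant Borel set $\mathcal S$ with $0<|\mathcal S|<\infty$ has a Borel subset $\mathcal S'$ with $|\mathcal S'|\ge|\mathcal S|/2$ such that, for each $L\in\mathcal L$ of codimension $j$, all $L$-sections of $\mathcal S'$ have volume at most $M|\mathcal S|^{1-j/m}$.

*Proof:* We first fix a single row. Let $\eta>0$ and $\ell\le m$, and let $\mathcal T\subset\mathbb R^{\ell\times R}$ be invariant, of finite positive volume. Let $T\subset\mathbb R^R$ be the set of first rows for which the corresponding section of $\mathcal T$ has volume greater than $M_0|\mathcal T|^{1-1/\ell}$. By Markov's inequality,

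$$|T|\le|\mathcal T|^{1/\ell}/M_0 .$$

We claim that, for large $M_0=M_0(\eta,m,R)\ge1$, at most a fraction $\eta$ of $\mathcal T$ has its first row in $T$.

Let $\tau(X)$ be the fraction of unit vectors $\theta\in\mathbb R^\ell$ for which $\theta^TX\in T$. By invariance, the volume in question equals

$$\int_{\mathcal T}\tau\le\frac\eta2|\mathcal T|+|\{\tau\ge\eta/2\}|. \tag{8}$$

Let $V$ be an $\ell\times\ell$ matrix with independent uniform unit rows. Choose $\gamma>0$ such that $\mathbb P\{|\det V|<\gamma\}\le(\eta/2)^\ell/2$. If $\tau(X)\ge\eta/2$, then with probability at least $(\eta/2)^\ell/2$ we have both $|\det V|\ge\gamma$ and $VX\in T^\ell$. For fixed $V$, the set $\{X:VX\in T^\ell\}$ has volume $|T|^\ell/|\det V|^R$. Fubini's theorem gives

$$|\{\tau\ge\eta/2\}|\le2(2/\eta)^\ell\gamma^{-R}M_0^{-\ell}|\mathcal T|.$$

Together with (8), this proves the claim.

Now draw $X$ uniformly from $\mathcal S$. Let $v_i$ be the volume of the section through $X$ with the first $i$ rows fixed, so that $v_0=|\mathcal S|$. Given the first $i-1$ rows, the remaining rows are uniform on an invariant set of volume $v_{i-1}$. The claim shows that

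$$v_i\le M_0\,v_{i-1}^{(m-i)/(m-i+1)}$$

except with probability $\eta$. By induction, except with probability $m\eta$, we have $v_j\le M_0^m|\mathcal S|^{1-j/m}$ for all $j$.

By invariance, the same bound holds for the $L$-section through $X$, for any fixed $L$. Take $\eta=1/(2m\,\#\mathcal L)$, and let $\mathcal S'$ consist of the points at which the bound holds for every $L\in\mathcal L$. A nonempty section of $\mathcal S'$ lies in the section of $\mathcal S$ through such a point. ∎

### B. Proof of Theorem 2

Let $W_p$ be the $N\times R$ block of $W$ belonging to pixel $p$. Let $s_{\nu,p}\in\{\pm1\}^N$ be a window of $b$ with its zeros replaced by $-1$. Row $(\nu,p)$ of $X_b$ is

$$(\mathbf 1+s_{\nu,p})^TW_p/\sqrt N .$$

Put $U_p=\mathbf 1^TW_p/\sqrt N$ and $U=(U_p)_p$. Choose $\rho'$ with $\mathbb P\{\|U\|_F\le\rho'\}\ge1-\delta/2$. We condition on such a value of $U$ throughout. All estimates below are uniform in $U$ and $\mathcal S$.

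*Step 1: One mask given another.* Let $b'$ be a second mask, with windows $s'_{\nu,p}$. Define

$$\Delta_{\nu,p}=\frac1{\sqrt N}\operatorname{dist}\Big(s'_{\nu,p},\ \operatorname{span}\{\mathbf 1,s_{1,p},\dots,s_{q,p},s'_{1,p},\dots,s'_{\nu-1,p}\}\Big).$$

Let $j(b,b')$ be the number of vanishing $\Delta_{\nu,p}$, and put

$$\omega(b,b')=\prod_{\Delta_{\nu,p}\ne0}\Delta_{\nu,p}^{-R}.$$

Expose the rows of $X_{b'}$ in order of increasing $\nu$. Given $U$, $X_b$ and the earlier rows, row $(\nu,p)$ is Gaussian with covariance $\Delta_{\nu,p}^2I_R$. So the rows with $\Delta_{\nu,p}\neq0$ have a conditional joint density bounded by $\omega(b,b')$.

Each of the other $j=j(b,b')$ rows is a linear combination of earlier rows, plus a function of $(U,X_b)$. The coefficients can be obtained by Cramer's rule from a system of size at most $2q$ with entries $\pm1$. They therefore belong to a finite set that does not depend on $N$. It follows that $X_{b'}$ is confined to an affine space defining an $L$-section, where $L$ has codimension $j$ and belongs to a finite family $\mathcal L$ depending only on $h,w,q$.

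Apply Lemma 7 with this family to obtain $\mathcal S'$. Projecting a section onto the free rows does not increase its volume. Hence

$$\mathbb P\{X_{b'}\in\mathcal S'\mid U,X_b\}\le M\,\omega(b,b')\,|\mathcal S|^{1-j(b,b')/m}. \tag{9}$$

*Step 2: Counting.* We show that, for every $b$ and $j$,

$$\sum_{b':\,j(b,b')=j}\omega(b,b')\le C\,2^{\beta(1-j/m)}. \tag{10}$$

We use three facts about a subspace of $\mathbb R^N$ spanned by at most $2q$ sign vectors.

- It contains at most $2^{2q}$ sign vectors, because its elements are determined by at most $2q$ coordinates.
- A sign vector outside it has distance at least $N^{-q}$ from it. Indeed, the squared distance is a ratio of integer Gram determinants, with denominator at most $N^{2q}$. In particular, $\omega\le N^C$.
- At most a fraction $Ce^{-cN}$ of all sign vectors lie within distance $\sqrt N/2$ of it. This is Hoeffding's inequality, applied along an orthonormal basis of the subspace.

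Choose the $qh$ strings of $b'$ in order of increasing $\nu$. Given the earlier strings, a new string determines $w$ of the distances $\Delta_{\nu,p}$, and hence a factor of $\omega$. Sum this factor over the strings for which exactly $e$ of the $w$ distances vanish.

- If $e=0$, the second and third facts bound the sum by $C2^N$.
- If $0<e<w$, the first fact leaves at most $C$ strings. Each contributes at most $N^C\le C2^{N/w}$.
- If $e=w$, there are at most $C$ strings, and each contributes one.

In all cases the sum is at most $C2^{N(1-e/w)}$. Multiply these bounds, and sum over the boundedly many ways to distribute $j$ among the strings. The result is at most $C2^{N(qh-j/w)}$. This proves (10), since $m=qhw$ and $\beta\ge qhN$.

*Step 3: Moments.* Call a mask *balanced* if, at every pixel, $\mathbf 1$ and its $q$ sign windows have pairwise inner products of magnitude at most $N^{2/3}$. Call a pair of masks balanced if the same holds for $\mathbf 1$ and all $2q$ windows. For uniformly random masks, the windows at a given pixel are independent uniform sign vectors. By Hoeffding's inequality, the fractions of unbalanced masks and of unbalanced pairs are at most $Ce^{-N^{1/3}/2}$.

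Given $U$, the row associated with a window $s$ at pixel $p$ has mean $(1+\mathbf 1^Ts/N)U_p$. Two rows at the same pixel, with windows $s$ and $s'$, have cross-covariance

$$\left(\frac{s^Ts'}N-\frac{(\mathbf 1^Ts)(\mathbf 1^Ts')}{N^2}\right)I_R .$$

Rows at different pixels are independent. Let $g$ be the density of a matrix with independent rows, row $(\nu,p)$ being $\mathcal N(U_p,I_R)$. On the ball of radius $\rho$, we have $c\le g\le C$. On this ball, a balanced mask has density $(1+o(1))g(X)$, and a balanced pair has joint density $(1+o(1))g(X)g(X')$.

Let $Z$ count the balanced masks with $X_b\in\mathcal S'$, and put $v=2^\beta|\mathcal S|$. Then

$$\mathbb E[Z\mid U]=(1+o(1))\mu,\qquad \mu:=2^\beta\int_{\mathcal S'}g\ge cv .$$

The terms of $\mathbb E[Z^2\mid U]$ fall into three groups.

- Balanced pairs contribute at most $(1+o(1))\mu^2$.
- Unbalanced pairs with $j=0$ contribute at most $Ce^{-N^{1/3}/2}N^Cv^2=o(v^2)$, by (9).
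- Pairs with a given $j\ge1$ contribute at most $Cv^{2-j/m}$, by (9) and (10).

For $v\ge1$, Chebyshev's inequality gives

$$\mathbb P\{Z=0\mid U\}\le o(1)+Cv^{-1/m}.$$

This is at most $\delta/2$ when $N$ and $v$ are large. ∎

### C. Proof of Theorem 1

The value $f(X)$ depends only on the row space of $X$, and it cannot increase when that space grows. The function $f$ is Borel, since it is an infimum of continuous functions, one for each bounded continuous estimator.

For a fixed kernel $\Phi_2$, choose $Q_0$ with $m$ orthonormal rows whose span contains the rows of $\Phi_2$. Then $\mathcal E(\Phi_2)\ge f(Q_0W)$, and $Q_0W$ has the law of $G$. A union bound proves part 1.

For part 2, let

$$\mathcal S=\{X:\ f(X)\le t,\ \ 1\le\sigma_m(X)\le\sigma_1(X)\le2\}.$$

This set is bounded and invariant. A matrix drawn uniformly subject to the singular value constraint has a uniformly distributed row space, as does $G$. Thus $|\mathcal S|=cF(t)$, with $c$ depending only on $m$ and $R$. Theorem 2 applies. ∎

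## APPENDIX B

### A. Proof of Theorem 3

Unless stated otherwise, measurements in this Appendix are noiseless. Let $\mathcal T$ be the support of $(x_1,z)$. By (5), almost every $\Phi_1$ has two properties:

- It has rank $m_1$ on the support of $x_1$.
- It is injective on $\{x:(x,0)\in\mathcal T\}$, which has dimension $r_x-r_{x_2}\le m_1$.

So $y_1$ has nonsingular covariance, and the subspace $\{(x,z)\in\mathcal T:\Phi_1x=0\}$ has dimension $r_x-m_1=m+k$. This subspace projects injectively onto the $z$ coordinates. Its projection onto the $x$ coordinates has dimension $d$. Consequently,

$$x_1=\mathbb E[x_1\mid y_1]+A\xi,\qquad z=Ty_1+B\xi, \tag{11}$$

where $\xi\sim\mathcal N(0,I_{m+k})$ is independent of $y_1$, the matrix $A$ has rank $d$, and $B$ is injective. Given $y_1$, observing $Xz$ amounts to observing $H\xi$, where $H=XB$. Therefore

$$f(X)=\|AP_{\ker H}\|_F^2. \tag{12}$$

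**Lemma 8:** If $\mathcal K$ is a uniformly distributed $k$-plane in $\mathbb R^{m+k}$, then

$$c\,t^{dk/2}\le\mathbb P\{\|AP_{\mathcal K}\|_F^2\le t\}\le C\,t^{dk/2}\qquad(0\le t\le1).$$

*Proof:* By (5), $\dim\ker A=m+k-d\ge k$. When $\|AP_{\mathcal K}\|_F$ is small, $\mathcal K$ is the graph of a unique linear map $Y$ from a $k$-plane $\mathcal K_0\subset\ker A$ to $(\ker A)^\perp$. Moreover, $\|AP_{\mathcal K}\|_F$ and $\|Y\|_F$ agree up to constant factors.

The pairs $(\mathcal K_0,Y)$ form a vector bundle of rank $dk$ over a compact manifold. They parametrize a neighborhood of $\{\mathcal K\subset\ker A\}$ diffeomorphically, and the uniform measure has a continuous positive density in these coordinates. Integrating over $\|Y\|_F\le c\sqrt t$, or over $\|Y\|_F\le C\sqrt t$, gives the two bounds. ∎

The rows of $GB$ are i.i.d. $\mathcal N(0,B^TB)$. Their joint density lies between constant multiples of two isotropic Gaussian densities, whose variances are the extreme eigenvalues of $B^TB$. We call this the *isotropic comparison*. An isotropic Gaussian matrix has a uniformly distributed null space, so (12) and Lemma 8 give

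$$c\,t^{dk/2}\le F(t)\le C\,t^{dk/2}\qquad(0\le t\le1). \tag{13}$$

Part 1 now follows from part 1 of Theorem 1.

For part 2, complete $B$ to an invertible matrix $[B\ B']$. Let $\mathcal S$ consist of the matrices $X$ such that $f(X)\le t$, all singular values of $XB$ lie in $[1,2]$, and $\|XB'\|_F\le1$. This set is bounded and invariant. By Lemma 8, its volume is at least $ct^{dk/2}$.

With $t=C2^{-2\beta/(dk)}$, Theorem 2 supplies a mask with $X_b\in\mathcal S$. For the kernel $\Phi_b/\sqrt N$ and $H=X_bB$, use the linear estimator

$$\mathbb E[x_1\mid y_1]+AH^\dagger(2y_2-X_bTy_1).$$

Its noiseless error is $f(X_b)\le t$, and its coefficients are bounded by a constant. Applying the same linear map to noisy measurements adds at most $C(\sigma_1^2+\sigma_2^2)$. ∎

### B. Proof of Theorem 4

We prove that, for small $t$,

$$t^\Lambda\big(\log\tfrac1t\big)^{-C}\le F(t)\le t^\Lambda\big(\log\tfrac1t\big)^{C}. \tag{14}$$

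The theorem then follows from Theorem 1. Indeed, at $t=N^{\pm C'}2^{-\beta/\Lambda}$ the logarithm has order $N$. For large $C'$, the quantity $2^\beta F(t)$ therefore tends to infinity or to zero, according to the sign.

Let $G_i$ be the block of $G$ that multiplies $z_i$. Define $A_i,B_i,T_i$ as in (11), after subtracting the class means, and put

$$H_i=G_iB_i,\qquad f_i=\|A_iP_{\ker H_i}\|_F^2 .$$

Revealing the class cannot increase the error, so

$$f(G)\ge\sum_i\pi_if_i. \tag{15}$$

For an upper bound on $f(G)$, let $u$ be small and put $L=\log(1/u)$. Suppose that all $f_i\le u$ and that some classifier errs with probability at most $CuL$. Output the conditional mean for the selected class, projected onto the ball of radius $L$.

If $\|x_1\|\le L$, the projection does not increase the error, and a wrong class costs at most $4L^2$. The event $\|x_1\|>L$ contributes at most $4\mathbb E[\|x_1\|^2;\|x_1\|>L]\le u$. Hence

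$$f(G)\le CuL^3. \tag{16}$$

*Random means.* The $f_i$ are independent, so (13) and (15) give $F(t)\le Ct^{Kdk/2}$.

Conversely, let $g_i$ be the column of $G$ corresponding to $\mu_i$. Consider the event that $f_i\le u$ and $\|G_i\|_F\le1/L$ for all $i$, and that the $g_i$ are pairwise at distance at least one. Since $f_i$ depends only on $G_i/\|G_i\|_F$, it is independent of $\|G_i\|_F$. The event therefore has probability at least $cu^{Kdk/2}L^{-C}$.

In class $i$ we observe $y_2=G_iz_i+g_i$. The nearest-mean classifier can err only if $\|z_i\|\ge L/2$, which has probability at most $u$. Now (16) proves (14).

*Zero means: lower bound on $F$.* We use the following standard facts about an isotropic Gaussian $m\times(m+k)$ matrix [18]. Its null space, its singular values and its left singular vectors (with random signs) are independent, and the last are uniformly distributed. At unit variance, the singular values have density proportional to

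$$\prod_a\sigma_a^ke^{-\sigma_a^2/2}\prod_{a<a'}(\sigma_a^2-\sigma_{a'}^2). \tag{17}$$

Their product is distributed as a product of independent $\chi$ variables with $k+1,\dots,k+m$ degrees of freedom.

Let $\theta_i$ be the left singular vector of $H_i$ associated with $\sigma_m(H_i)$. Consider the following event.

- For every $i$, $f_i\le u$.
- For $i<K$, $\sigma_m(H_i)\le u$, and the other singular values of $H_i$ lie in $[1,2]$.
- All singular values of $H_K$ lie in $[1,2]$.
- For distinct $i,i'<K$, $(\theta_i^T\theta_{i'})^2\le1-c_0$.

Since $m\ge2$, the last condition has positive probability for small $c_0>0$. By the isotropic comparison, Lemma 8 and (17), the event has probability at least

$$c\,u^{Kdk/2}\,u^{(K-1)(k+1)}=c\,u^\Lambda .$$

Select the first $i<K$ for which

$$|\theta_i^T(y_2-G_iT_iy_1)|\le uL,$$

and select $K$ if there is none. In class $i$, the statistic inside the absolute value is centered Gaussian with variance at most $u^2$. It fails the test with probability at most $u$. In a class $i'\ne i$, given $y_1$, it is Gaussian with variance $\|H_{i'}^T\theta_i\|^2\ge c_0$. It then passes the test with probability at most $CuL$. So (16) applies and gives the lower bound in (14).

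*Zero means: upper bound on $F$.* Put $L=\log(1/t)$. We may assume $\|G\|_F\le L$, because the complement has probability $o(t^\Lambda)$. Let $D_i=\det(H_iH_i^T)^{1/2}$, which is positive almost surely. We claim that for distinct classes,

$$f(G)\ge cL^{-m}\min\{D_i,D_{i'}\}. \tag{18}$$

Let $\varphi,\varphi'$ be the densities of $y=(y_1,y_2)$ in the two classes, and let $\Gamma,\Gamma'$ be the covariances. The two signal subspaces intersect trivially. So any two signals, one from each subspace and both consistent with $y_1$, are at distance at least $c\|y_1\|$. Whatever estimate is made from $y$, its distance from one of the two consistent sets is at least $c\|y_1\|/2$. Hence

$$f(G)\ge c\int\min\{\varphi,\varphi'\}\,\|y_1\|^2\,dy. \tag{19}$$

Restrict the integral to the ellipsoid

$$\Omega=\{y:\ y^T(\Gamma^{-1}+\Gamma'^{-1})y\le1\}.$$

On $\Omega$ we have $\min\{\varphi,\varphi'\}\ge c\max\{\det\Gamma,\det\Gamma'\}^{-1/2}$, and

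$$|\Omega|=c\left(\frac{\det\Gamma\,\det\Gamma'}{\det(\Gamma+\Gamma')}\right)^{1/2}.$$

By (11), $\det\Gamma$ is a constant multiple of $D_i^2$, and likewise for $\Gamma'$. Hadamard's inequality gives $\det(\Gamma+\Gamma')\le CL^{2m}$. Thus

$$|\Omega|\,\inf_\Omega\min\{\varphi,\varphi'\}\ge cL^{-m}\min\{D_i,D_{i'}\}. \tag{20}$$

It remains to control $\|y_1\|$ on $\Omega$. Since $m_1>m$, there is a unit vector $y_1$ with $G_iT_iy_1=G_{i'}T_{i'}y_1$. Let $y_2$ be this common value. It is the conditional mean of $y_2$ in both classes, so $y^T\Gamma^{-1}y$ and $y^T\Gamma'^{-1}y$ involve only the fixed covariances of $y_1$. Both are bounded by a constant.

Hence $\Omega$ contains a point with $\|y_1\|\ge c$. On a centered ellipsoid in dimension $n$, the average of a squared linear form is $1/(n+2)$ times its maximum. So the average of $\|y_1\|^2$ over $\Omega$ is at least $c$. With (19) and (20), this proves (18).

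Now suppose that $f(G)\le t$. By (15), every $f_i$ is at most $Ct$. By (18), all classes but at most one satisfy $D_i\le CtL^m$.

For an isotropic matrix, $D_i$ is independent of $f_i$, and $\mathbb P\{D_i\le v\}\le Cv^{k+1}$. The latter follows by conditioning on the $\chi$ factors with at least $k+2$ degrees of freedom, which have finite moments of order $-(k+1)$. The isotropic comparison and a union bound over the exceptional class give

$$F(t)\le Ct^{Kdk/2}(tL^m)^{(K-1)(k+1)}+o(t^\Lambda).$$

This completes the proof of (14). ∎

## APPENDIX C

### A. Proof of Proposition 5

We use a stability argument of the kind applied to number partitioning in [16]. Write $b(W)$ for the nearest mask, and put $Y=W(W^TW)^{-1}$.

A bit of $b(W)$ equals one exactly when the entries of $\kappa_N\Theta Y^T$ in the positions controlled by that bit have average greater than $1/2$. So each bit is either constant or a threshold test of a fixed linear form $\ell(Y)$, which we normalize to unit norm.

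Write $Y=Q(W^TW)^{-1/2}$, where $Q$ has orthonormal columns, is uniformly distributed, and is independent of $W^TW$. With probability tending to one, all singular values of $W$ lie in $[\sqrt{n_2}/2,2\sqrt{n_2}]$. Condition on such a value of $W^TW$. By a singular value decomposition and the invariance of $Q$, the variable $\ell(Y)$ has the law of $\sum_{j\le R}\alpha_jQ_{jj}$, with $\alpha_1\ge c/\sqrt N$.

The leading $R\times R$ block $Z$ of $Q$ has density proportional to $\det(I-Z^TZ)^{(n_2-2R-1)/2}$ on $\{\sigma_1(Z)\le1\}$ [19]. This density is at most $CN^{R^2/2}$. Hence $\ell(Y)$ has density at most $N^C$. A union bound over the $\beta=O(N)$ bits shows that, for some $C_1$, every tested form is at distance at least $N^{-C_1}$ from its threshold, with probability tending to one.

Let $W'=\sqrt{1-\varepsilon^2}\,W+\varepsilon\widetilde W$, where $\widetilde W$ is an independent copy of $W$ and $\varepsilon=N^{-C_1-1}$. With probability tending to one, replacing $W$ by $W'$ changes $Y$ by at most $C\varepsilon$ in norm. In that case $b(W')=b(W)$.

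Given $W$, choose $Q_0$ with $m$ orthonormal rows whose span contains the rows of $\Phi_{b(W)}$. The matrix $H'=Q_0W'B$ has conditional density at most $C\varepsilon^{-m(m+k)}$. Also, $\|H'\|_F\le C\sqrt N$ with probability tending to one. By Lemma 8, the matrices in this ball with $\|AP_{\ker H'}\|_F^2\le t$ occupy volume at most $CN^{m(m+k)/2}t^{dk/2}$. Therefore

$$\mathbb P\{f(\Phi_{b(W')}W')\le t\}\le o(1)+N^Ct^{dk/2}.$$

Since $W'$ has the law of $W$, taking $t$ to be a sufficiently negative power of $N$ finishes the proof. ∎

### B. Proof of Proposition 6

We first describe the pairing procedure. Given $n$ i.i.d. nondegenerate centered Gaussian vectors in a fixed dimension $D$, it finds a nonempty subset whose sum has norm at most $\exp(-c\log^2n)$, with probability tending to one.

Write each current vector as $\epsilon\bar v$, where $\epsilon=\pm1$ and the first nonzero coordinate of $\bar v$ is positive. We maintain the property that, given the information revealed so far (which includes all the $\bar v$), the signs are independent and uniform. Initially, all vectors lie in a cube of radius $C\log n$, with probability tending to one.

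Suppose that the current vectors lie in a cube of radius $\rho$. Divide it into $g^D\le\sqrt n$ equal cells, where $g=\lfloor n^{1/(2D)}\rfloor$. Pair vectors whose representatives $\bar v$ share a cell, leaving at most $\sqrt n$ unpaired. Keep the pairs with opposite signs, replace each by its sum, and discard everything else.

A new vector has the form $\epsilon(\bar v-\bar v')$. So the new signs are again independent and uniform, and the radius becomes at most $2\rho/g$. While at least $n^{3/4}$ vectors remain, their number falls by a factor of at most five, except with probability $\exp(-cn^{3/4})$. We can therefore run $\lfloor\log n/(4\log5)\rfloor$ rounds. Any surviving vector is then a subset sum of the required size.

Now use (11). Let $B_0$ and $B_1$ be the restrictions of $B$ to $\ker A$ and $(\ker A)^\perp$, in orthonormal bases. For each line, give the $q$ snapshots disjoint sets of $n=\lfloor(N-w+1)/q\rfloor$ positions in $\{w,\dots,N\}$. These positions belong to the windows of all $w$ pixels of the line.

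To each position attach the concatenation of the $w$ rows of $WB_0$ that it multiplies in (3). These vectors are i.i.d. Gaussian of fixed dimension. Run the pairing procedure for every string, and put ones exactly at the selected positions. With probability tending to one,

$$H_0=\Phi_bWB_0\quad\text{satisfies}\quad\|H_0\|_F\le\exp(-c\log^2N).$$

The rows of $\Phi_b$ are nonzero and have disjoint supports. The mask depends on $W$ only through $WB_0$.

Since $B$ is injective, we can write $WB_1=WB_0J+\widehat W$. Here $J$ is a fixed matrix, and $\widehat W$ is independent of $WB_0$, with i.i.d. nondegenerate Gaussian rows. As $m\ge d$, the matrix

$$H_1=\Phi_bWB_1=H_0J+\Phi_b\widehat W$$

satisfies $\sigma_d(H_1)\ge1/N$ with probability tending to one.

Every unit vector $(\xi_0,\xi_1)$ in the null space of $[H_0\ H_1]$ then has $\|\xi_1\|\le N\|H_0\|_F$. By (12),

$$\mathcal E(\Phi_b)\le CN^2\|H_0\|_F^2\le\exp(-c\log^2N).\qquad∎$$
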